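# A Square-Root Barrier for Regularized Block-Iterative Projections in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines how rarely the constraint sets may be used in a weighted form of the explicit iteration of Buong and Son. The regularization parameters have order $n^{-p}$, and the steps have order $n^{-q}$ and are eventually at most 1, where $p>0$, $q\ge0$, $p+q\le1$. Each set is to receive a total step bounded away from zero between the iterations $n$ and $n+n^\gamma$. This guarantees strong convergence to the nearest feasible point for all finite consistent families of closed convex sets if and only if $\gamma\le q+p/2$. For each larger $\gamma$ we construct finitely many cones, and weights, for which the iterates have no weak limit. Under the classical regularity assumptions the exact condition is $\gamma<q+p$.

**Mathematics Subject Classification:** 90C25, 47H09, 47J25, 65J20

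**Keywords:** Convex feasibility problem, Tikhonov regularization, block-iterative projections, unbounded gaps, counterexample

## 1. Introduction

Let $C_j$, $j\in J=\{1,\dots,N\}$, be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $C$. The convex feasibility problem asks for a point of $C$. We write $P_j$ for the projection onto $C_j$ and put $A_j=I-P_j$.

For subspaces, cyclic projections converge in norm by the theorem of von Neumann and Halperin [9]. Hundal [11] showed that this fails for two convex sets. It also fails for subspaces taken in an unrestricted order, as shown by Paszkiewicz [15] and by Kopecká and Müller [12], although weak convergence survives there [2].

The block-iterative method of Aharoni and Censor [1] is

$$z_{n+1}=z_n-\beta_n\sum_{j\in J}w_n(j)A_j(z_n),\tag{1.1}$$

where the weights $w_n(j)$ are nonnegative and $\sum_jw_n(j)=1$. The weights are *sequential* if each $w_n$ is concentrated on one index. They are *almost simultaneous* if a subsequence of $\{w_n\}$ has a strictly positive limit. Butnariu and Censor obtained the following theorem.

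**Theorem 1.1** [6] *Let the weights be almost simultaneous and let the $\beta_n$ lie in a compact subset of $(0,2)$. Each of the following assumptions makes (1.1) converge in norm to a point of $C$:*

*(A) one of the sets meets the interior of the intersection of the others;*

*(B) at most one of the sets is not uniformly convex;*

*(C) the sets are halfspaces;*

*(D) one of the sets is boundedly compact;*

*(E) $\dim H<\infty$.*

Buong and Son [5] removed (A)–(E) by adding a Tikhonov term. After a rescaling of the parameters, their method is the case $w_n(j)=1/N$ of

$$z_{n+1}=z_n-\beta_n\Big(\sum_{j\in J}w_n(j)A_j(z_n)+\alpha_n(z_n-\bar x)\Big),\qquad z_0,\bar x\in H,\tag{1.2}$$

and it converges strongly to $x_*=P_C(\bar x)$. The assumptions on the sets have gone, but so has the freedom in the weights. We ask how much of this freedom can be recovered.

Anchored methods like (1.2) are known to converge under cyclic control [3] and under controls with bounded gaps [7], [10]. Slowly growing gaps appear, without regularization, in the quasi-cyclic rule of Tseng and Bertsekas [16]. We know of no earlier result giving the critical growth of the gaps for (1.2).

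Throughout, the parameters are positive and satisfy

$$\alpha_n\asymp n^{-p},\quad \beta_n\asymp n^{-q},\quad p>0,\quad q\ge0,\quad p+q\le1,\quad \beta_n\le1\ \text{ for large }n.\tag{1.3}$$

This includes the explicit sequences proposed in [5]. For $\gamma>0$ we call the weights *$\gamma$-recurrent* if

$$\liminf_{n\to\infty}\sum_{n\le k\le n+n^\gamma}\beta_kw_k(j)>0\qquad\text{for every }j\in J.\tag{1.4}$$

The condition becomes weaker as $\gamma$ grows.

Section 2 shows that (1.4) forces $z_n\to x_*$ for all finite families exactly when $\gamma\le q+p/2$. Under any of (A)–(E) the exact range is $\gamma<q+p$. Measured by total step length, the critical waiting time of a set is thus $1/\alpha_n$ with the assumptions of Theorem 1.1 and $1/\sqrt{\alpha_n}$ without them.

The main work is the counterexample. It needs a fixed finite family of cones on which $L$ projections can carry a vector around a loop, passing through every cone, with a loss of only $L^{-1+\delta}$. The loops must begin outside a fixed weak neighbourhood of $C$. Three ideas are borrowed. The chain of quarter turns along an orthonormal sequence comes from [11], [12], [13], [15]. Gaussian curves were used in examples of Hundal's type by Bauschke and Tung [4]. The case distinction in the convergence proof is a standard device (compare [14]). The new ingredients are the recursion of Lemmas 2.3 and 2.4, which keeps the number of sets bounded at a small cost in the exponent, and the loops built from it.

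We write $a_n\asymp b_n$ if $a_n/b_n$ eventually lies between two positive constants. We put $d_j(z)=\|A_j(z)\|$ and $a^+=\max\{a,0\}$.

## 2. Main result

We begin with two known facts.

**Lemma 2.1** [17] *Let $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+c_n$, where $0<s_n<1$, $\sum s_n=\infty$ and $\limsup c_n/s_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** *Under any of (A)–(E) there is an index $j_0$ with the following property. If $j_0\in J'\subset J$, $\{x_n\}$ is bounded and $\max_{j\in J'}d_j(x_n)\to0$, then the distance from $x_n$ to $\bigcap_{j\in J'}C_j$ tends to zero.*

For (A), (B), (C) and (E) this is [8, Lemma 5], applied to the subfamily. For (D), take $C_{j_0}$ boundedly compact and pass to convergent subsequences.

A *path* is a sequence of vectors $u_0,u_1,\dots$ in which every directed edge $[u_{k-1},u_k]$ has a colour. Edges of length zero are allowed, and $\Delta u_k=u_k-u_{k-1}$.

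Let $Q\ge1$. A *clock with $M$ ticks and size $Q$* is a closed path in a Euclidean space, with at most $QM$ edges, each of length at most $Q$, that has two properties. First,

$$\langle\Delta u_k,u_l-u_k\rangle\ge0\quad\text{if the edges $k$ and $l$ have the same colour.}\tag{2.1}$$

Second, one colour is carried by exactly $M$ edges, called the *ticks*, which have equal lengths and satisfy

$$\langle\Delta u_k,u_l-u_k\rangle\ge|s-t|\quad\text{if edge $k$ is the $s$-th tick and edge $l$ is the $t$-th.}\tag{2.2}$$

By (2.1), a clock is a closed orbit of projections, with one convex set for each colour. The surplus in (2.2) allows a further motion to be attached to the ticks.

**Lemma 2.3** *Let $X$ be a clock with $m$ ticks, size $Q$ and at most $\nu^2$ colours, $\nu\in\mathbb N$. Let $U$ be a clock with $M$ ticks, size $R\ge mQ$ and $K$ colours. Then there is a clock with $mM$ ticks, size $7QR$ and at most $K+6\nu+1$ colours.*

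**Proof.** Let $x_0,\dots,x_L$ be the vertices of $X$, so that $L\le mQ\le R$. Assign to the colours of $X$ distinct pairs $\{i,i'\}$ with $1\le i\le\nu<i'\le2\nu$. Let $h_k$ be the unit direction of edge $k$ (zero for an edge of length zero), and let $\ell_k$ be the greatest length of an edge of its colour. Put

$$\xi_k(s)=Mx_k-\min\{M\|\Delta x_k\|,\,(M-s)\ell_k\}\,h_k,\qquad s=0,\dots,M.$$

These points run from $Mx_{k-1}$ to $Mx_k$.

The new path has three orthogonal components $(x,u,y)$, with $y\in\mathbb R^{2\nu}$, and starts at $(Mx_0,2Qu_0,0)$. For $k=1,\dots,L$ it makes five rounds. In each round $u$ runs once around $2QU$. The edges of $U$ other than ticks keep their colours and move only $u$. The ticks of $U$ get new colours and additional motions as follows, $\{i,i'\}$ being the pair assigned to the colour of edge $k$.

- In round 1, each tick lowers $y_i$ by $Q$ and gets the colour $(-,i)$. Round 2 does the same for $i'$.
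- In round 3, we insert just before each tick two edges, coloured $(0,i)$ and $(0,i')$, which lower $y_i$ and $y_{i'}$ respectively by $LQ$. The $s$-th tick raises both coordinates by $LQ$ and moves $x$ from $\xi_k(s-1)$ to $\xi_k(s)$. Call this edge $(k,s)$. It is a tick of the new path if edge $k$ is a tick of $X$, and otherwise it gets the colour $*$.
- In round 4, each tick raises $y_i$ by $Q$ and gets the colour $(+,i)$. Round 5 does the same for $i'$.

The path is closed and has at most $K+6\nu+1$ colours. It has at most $L(5RM+2M)\le7QR\,mM$ edges, each of length at most $Q+2QR+2LQ\le5QR$. Its $mM$ ticks have equal lengths.

Condition (2.1) is inherited by the old colours of $U$. It holds for $(0,i)$, since these edges move only $y_i$ and all end at $y_i=-QM-LQ$. For two edges of colour $(-,i)$, or two of colour $(+,i)$, arising from the $s$-th and $t$-th ticks, the inner product is at least $4Q^2|s-t|-Q^2|s-t|\ge0$.

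It remains to estimate the inner product (2.1) for edges $(k,s)$ and $(l,t)$. The component $u$ contributes at least $4Q^2|s-t|$. The increment of $x$ is $\sigma h_k$ with $0\le\sigma\le Q$.

Suppose that $k$ and $l$ have different colours in $X$. Then $x$ contributes at least $-Q\cdot MLQ$, because $MX$ has length at most $MLQ$. The two pairs differ, so $y$ contributes at least $LQ\cdot QM$. The total is nonnegative.

Suppose that the colours agree. Then $y$ contributes zero. If $\sigma>0$, the minimum defining $\xi_k(s)$ equals $(M-s)\ell_k$, while that defining $\xi_l(t)$ is at most $(M-t)\ell_k$. So in all cases $x$ contributes at least $\sigma M\langle h_k,x_l-x_k\rangle-Q^2|s-t|$, and the total is at least

$$\sigma M\langle h_k,x_l-x_k\rangle+|s-t|\ge0.$$

If $k$ and $l$ are the $a$-th and $b$-th ticks of $X$, then $\sigma h_k=\Delta x_k$ and the total is at least $M|a-b|+|s-t|$. This gives (2.2). ∎

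**Lemma 2.4** *For every $\delta>0$ there is a $K$ such that, for arbitrarily large $M$, some clock has $M$ ticks, size $Q\le M^\delta$ and at most $K$ colours.*

**Proof.** For a clock with $M\ge2$, call $\ln(7QM)/\ln M$ its exponent. We first obtain exponents close to 1 with no bound on the number of colours. For $m=2^a$ and $s=1,\dots,m$ define, in $\mathbb C^{a+1}$ with its real inner product,

$$b_s=\big(2^le^{\mathrm is/2^l}\big)_{l=0}^a,\qquad c_s=-5\big(e^{\mathrm is/2^l}\big)_{l=0}^a.$$

For $s\ne t$, the term with $2^l\le|s-t|<2^{l+1}$ gives

$$\langle c_s,b_t-b_s\rangle=5\sum_l2^l\Big(1-\cos\frac{s-t}{2^l}\Big)\ge|s-t|.$$

Take $[b_s-c_s,b_s]$ as the ticks, join consecutive ticks by single edges, and close the path by a segment divided into $m$ equal edges. Give each added edge its own colour. Since $\|b_{s+1}-b_s\|\le\sqrt{a+1}$, this is a clock of size $6\sqrt{a+1}$. Its exponent tends to 1 as $a\to\infty$.

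Now let $X$ be any clock with $m\ge2$ ticks, size $Q$ and at most $16^{i+1}$ colours, where $i\ge5$. A single edge of length zero is a clock with one tick and size $mQ$. Start with it as $U$ and apply Lemma 2.3 $r=2^i$ times, always with the same $X$. The result has $m'=m^r$ ticks, size $Q'=mQ(7Q)^r$ and at most

$$1+2^i(6\cdot4^{i+1}+1)\le16^i$$

colours. As $7Q'm'=(7Qm)^{r+1}$, the exponent has been multiplied by $1+2^{-i}$.

Fix an initial clock and $i_0\ge5$ such that the initial exponent times $\prod_{i\ge i_0}(1+2^{-i})$ is at most $1+\delta$. For every large $d$ this clock has at most $16^d$ colours, so we may apply the reduction for $i=d-1,\dots,i_0$. We obtain a clock with at most $16^{i_0}$ colours and exponent at most $1+\delta$. Its number of ticks tends to infinity with $d$. ∎

For a clock, let $s(k)$ be the number of ticks among the first $k$ edges, and put $\chi_k=s(k)-s(k-1)$. If $u_l$ is *either* end of an edge having the colour of edge $k$, then (2.1) and (2.2) give

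$$\langle\Delta u_k,u_l-u_k\rangle\ge\chi_k|s(l)-s(k)|-2Q^2.\tag{2.3}$$

Call a family of coloured edges *positive* if each of its edges $[v,v']$ satisfies

$$0\le\langle v,x\rangle\le\langle v',x\rangle\tag{2.4}$$

for all $x$ on edges of the same colour, including $[v,v']$ itself. It suffices to check this when $x$ is an end of such an edge. Positivity is preserved when edges are subdivided or multiplied by positive numbers. The norm does not decrease along a positive path.

The Gaussian kernel is positive definite. Hence, for finitely many points $y$ of a Euclidean space, there are unit vectors $G(y)$ with $\langle G(y),G(y')\rangle=\exp(-\|y-y'\|^2/2)$. Expanding the square shows that

$$\langle G(y_{k-1}),G(y_l)\rangle\le\langle G(y_k),G(y_l)\rangle\exp\big(-\langle\Delta y_k,y_l-y_k\rangle\big).\tag{2.5}$$

**Lemma 2.5** *Suppose that a clock has $M$ ticks, size $Q$ and $K$ colours. Let $f,f'$ be orthonormal, and let $F$ be an infinite-dimensional subspace orthogonal to both. Then $\operatorname{span}\{f,f'\}\oplus F$ contains a positive path from $f$ to $\lambda f'$ with at most $2QM$ edges and $2K$ colours, where $0\le\ln\lambda\le4Q^3/M$.*

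**Proof.** Put $y_k=M^{-1}\sqrt{\ln2}\,(u_k,s(k))$. For $k,l$ as in (2.3), we have $\langle\Delta y_k,y_l-y_k\rangle\ge-2Q^2/M^2$. By (2.5), the path $\exp(2kQ^2/M^2)G(y_k)$, with the colours of the clock, is positive. Its norm grows by a factor of at most $\exp(2Q^3/M)$. Since the clock is closed, its first and last vertices make the angle $\pi/4$.

Embed one copy isometrically so that it leads from $f$ to the ray through $f+f'$. Continue to the ray through $f'$ by a scaled second copy with new colours. ∎

We call this path a *quarter turn*. The two theorems can now be proved.

**Theorem 2.1** *For every $\delta\in(0,1)$ there are closed convex cones $C_1,\dots,C_N$ in $\ell^2$, a unit vector $e\perp C$ and a constant $c>0$ with the following property. For arbitrarily large $L$ there are a unit vector $v$, lying in one of the cones, and a product $\Pi$ of at most $L$ factors from $\{P_1,\dots,P_N\}$, containing every $P_j$, such that $\langle v,e\rangle=c$ and*

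$$\langle\Pi z,v\rangle\ge\langle z,v\rangle-L^{\delta-1}\|z\|\qquad\text{for all }z\in\ell^2.\tag{2.6}$$

**Proof.** All clocks below come from Lemma 2.4, with $Q\le M^{\delta/4}$ and one fixed set of colours. Write $\ell^2$ as the orthogonal sum of the closed span of an orthonormal sequence $e_0,e_1,\dots$ and countably many infinite-dimensional subspaces. Each request for a *fresh* space or vector uses a different one of these subspaces. Put $e=e_0$.

*Step 1: a guide path.* Begin with the edge $[0,e_0]$, in a colour of its own. Continue by scaled quarter turns from the ray through $e_i$ to the ray through $e_{i+1}$, $i=0,1,\dots$. Give each turn a fresh space, and choose the clocks so that $\sum Q^3/M<\infty$. Use one set of colours for even $i$ and another for odd $i$.

Turns that share colours lie in orthogonal subspaces. Hence the whole path is positive and bounded, and it has finitely many colours. Scale it into the unit ball. It passes through points $c_ie_i$ with $c_i>0$.

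*Step 2: following the guide with almost constant norm.* Fix $m\ge1$ and take a clock with $M$ ticks, $M$ being large in terms of $m$. Subdivide the part of the guide from $0$ to $c_me_m$ into exactly $M$ edges, with vertices $x_0,\dots,x_M$. Put

$$r_s=(2-\|x_s\|^2)^{1/2}\in[1,\sqrt2],\qquad \hat x_s=(x_s,r_s).$$

The subdivision can be chosen so that $\|\hat x_s-\hat x_{s-1}\|\le\kappa/M$, where $\kappa$ depends on $m$ but not on $M$. Set

$$h=\kappa^2/M^2,\qquad \mu=1+32hQ^2,\qquad y_k=2\sqrt h\,u_k.$$

Place the vectors $G(y_k)$ in a fresh space and define

$$v_k=\mu^k\big(x_{s(k)}+r_{s(k)}G(y_k)\big).$$

Colour edge $k$ by the pair consisting of its colour in the clock and the colour of edge number $\max\{s(k),1\}$ of the subdivided guide.

We claim that these paths, for all $m$ together, form a positive family. Write $x=x_{s(k)}$ and $x^-=x_{s(k-1)}$. If $x'$ lies on a guide edge of the relevant colour, positivity of the guide gives

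$$0\le\langle x^-,x'\rangle\le\langle x,x'\rangle\le\mu\langle x,x'\rangle.\tag{2.7}$$

This proves (2.4) for edges belonging to different $m$, whose Gaussian parts are orthogonal. It also proves the first inequality of (2.4) within one path.

For the second inequality, let $v_l$ be an end of an edge having the colour of edge $k$. Write $x'=x_{s(l)}$, and use $r,r^-,r'$ and $\hat x,\hat x^-,\hat x'$ correspondingly. Put

$$\Gamma=\langle G(y_k),G(y_l)\rangle\in(0,1],\qquad \nu=\chi_k|s(l)-s(k)|,\qquad \sigma=4h(\nu-2Q^2).$$

For large $M$ we have $|\sigma|\le1$. By (2.3) and (2.5),

$$\mu^{1-k-l}\langle\Delta v_k,v_l\rangle\ge\langle\mu x-x^-,x'\rangle+\Gamma r'(\mu r-e^{-\sigma}r^-).$$

The first term on the right is nonnegative by (2.7), so multiplying it by $\Gamma$ does not increase it. The right side is therefore at least

$$\Gamma\big\{\langle\hat x-\hat x^-,\hat x'\rangle+(\mu-1)\langle\hat x,\hat x'\rangle+r'r^-(1-e^{-\sigma})\big\}.$$

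Since $\|\hat x\|=\|\hat x^-\|$, the first term in braces is at least $\langle\hat x-\hat x^-,\hat x'-\hat x\rangle\ge-h\nu$. The second is at least $\mu-1=32hQ^2$. The third is at least $\min\{\sigma/2,4\sigma\}\ge2h\nu-32hQ^2$. Their sum is nonnegative, and the claim follows.

*Step 3: closing the loops.* The $m$-th path begins at $\sqrt2\,g_m$, where $g_m=G(y_0)$. It ends on the ray through $c_me_m+r_Mg_m$. Append a quarter turn to the ray through a fresh unit vector $f_m$, then a quarter turn to the ray through $g_m$, and finally an edge of length zero.

Give the turns fresh spaces and the same clock as in Step 2. For the three appended pieces use three new disjoint sets of colours, the same for all $m$. Appended pieces with different $m$ are orthogonal, so the family remains positive.

The $m$-th path now has at most $L=6M^{1+\delta/4}$ edges and ends at $\lambda$ times its initial point, where

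$$0\le\ln\lambda\le(32\kappa^2+8)M^{3\delta/4-1}.$$

Since $3\delta/4-1<(1+\delta/4)(\delta-1)$, we can take $M\ge m$ so large that $\ln\lambda\le L^{\delta-1}$.

*Step 4: the cones.* There are finitely many colours. Keep infinitely many of the paths, all using exactly the same colours, and number these colours $1,\dots,N$. Let $C_j$ be the closed convex cone generated by the edges of colour $j$. The cone of the final edges is generated by vectors $g_m$, so $C\perp e$.

Let $[a,a']$ be a positive multiple of an edge of colour $j$. By (2.4), and because $a$ belongs to the cone $C_j$,

$$\langle P_jz,a'\rangle\ge\langle P_jz,a\rangle\ge\langle z,a\rangle\qquad\text{for all }z.\tag{2.8}$$

In the $m$-th path choose a vertex $v_k$ with $x_{s(k)}=c_0e_0$, and put $v=v_k/\|v_k\|$. Then $\langle v,e\rangle=c_0/\sqrt2=:c$. Follow the path from $v_k$ to its end, and then follow $\lambda$ times its initial part up to $\lambda v_k$. Let $\Pi$ apply the projections in the order of these colours. By (2.8), $\lambda\langle\Pi z,v\rangle\ge\langle z,v\rangle$. As $0\le1-1/\lambda\le\ln\lambda$, this gives (2.6). ∎

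**Theorem 2.2** *Let the parameters satisfy (1.3).*

*(i) If $\gamma<q+p/2+2^{-N-2}p$, then the iterates (1.2) converge strongly to $x_*$ for every family of $N$ closed convex sets with $C\ne\emptyset$ and all $\gamma$-recurrent weights. In particular, $\gamma\le q+p/2$ suffices for every $N$.*

*(ii) If one of (A)–(E) holds, the same conclusion is true for all $\gamma<q+p$. For $\gamma\ge q+p$ it can fail for two halflines in $\mathbb R$.*

*(iii) If $\gamma>q+p/2$, there are finitely many closed convex cones in $\ell^2$, a point $\bar x$ and $\gamma$-recurrent weights such that, for every $z_0$, the iterates (1.2) have no weak limit. The weights can be chosen almost simultaneous. They can also be chosen sequential.*

**Proof.** Translate so that $x_*=0$. Then $\langle\bar x,y\rangle\le0$ for $y\in C$. Put

$$t_n=\alpha_n\beta_n,\qquad b_n=\beta_n\sum_jw_n(j)d_j(z_n)^2.$$

Since $\langle A_j(z),z\rangle\ge d_j(z)^2$, as soon as $t_n\le1/4$ and $\beta_n\le1$ we have

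$$\|z_{n+1}-t_n\bar x\|^2\le(1-t_n)^2\|z_n\|^2-b_n/2.$$

Hence $\|z_{n+1}\|\le(1-t_n)\|z_n\|+t_n\|\bar x\|$, the iterates are bounded, and

$$\|z_{n+1}\|^2\le(1-t_n)\|z_n\|^2-b_n/2+2t_n\langle\bar x,z_{n+1}\rangle.\tag{2.9}$$

*(i) and (ii).* Choose $\theta=q+p/2+\varepsilon>\gamma$ with $0\le\varepsilon<p/2$. In case (i) require also $\varepsilon<2^{-N-2}p$. Divide the large integers into consecutive blocks $[n,n')$ with $n'=n+\lfloor n^\theta\rfloor$. For each block put

$$T=\sum t_k\asymp n^{\varepsilon-p/2},\qquad E=\sum b_k,\qquad F=\sum t_k\langle\bar x,z_{k+1}\rangle^+=O(T).$$

Once $T\le1/2$, iteration of (2.9) gives

$$\|z_{n'}\|^2\le(1-T/2)\|z_n\|^2+2F-E/4.$$

Inside a block, $\|z_k\|\le\|z_n\|+T\|\bar x\|$. By Lemma 2.1 it is therefore enough to prove that $F=o(T)$ along the blocks with $E\le8F$. From now on we consider only these blocks, so that $E=O(T)$.

Let $\eta=B\sqrt T$, and call $j$ *near at $k$* if $d_j(z_k)\le\eta$. If the constant $B$ is large, (1.4) and $E=O(T)$ show that each $j$ is near somewhere in every interval $[k,k+k^\gamma]$ contained in the block.

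Take $j_0$ from Lemma 2.2 in case (ii), and $j_0=1$ in case (i). Let $k_1\le n+n^\gamma$ be the first index of the block at which $j_0$ is near. Let $k_1<\dots<k_r$, $r\le N$, be the indices at which some $j$ is near for the first time from $k_1$ on, and put $k_{r+1}=n'$. Define

$$J_i=\{j:\ j\text{ is near at some }k\in[k_1,k_i]\},\qquad D_i=\operatorname{diam}\{z_k:k_1\le k\le k_i\}.$$

Then $D_1=0$, and $J_r=J$ for large $n$ because $\theta>\gamma$. Also $d_j(z_{k_i})\le D_i+\eta$ for $j\in J_i$.

By the Cauchy–Schwarz inequality, summation over the block gives

$$\sum_{k,j}\beta_kw_k(j)d_j(z_k)\le\Big(E\sum_k\beta_k\Big)^{1/2}=O(n^\varepsilon).$$

The terms with $d_j(z_k)>\eta$ contribute at most $E/\eta=O(\eta)$. Moreover, $\sum_k\|z_{k+1}-z_k\|^2=O(\eta^2)$.

Fix $i\le r$ and $y\in H$, and let $\rho=\max\{\|z_k-y\|:k_i\le k\le k_{i+1}\}$. Expand $\|z_{k+1}-y\|^2$ by (1.2) and sum from $k_i$. For $j\in J_i$ use

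$$\langle A_j(z),z-y\rangle\ge-d_j(z)d_j(y),$$

which follows from $\langle A_j(z),z-P_jy\rangle\ge0$. For $j\notin J_i$ we have $d_j(z_k)>\eta$ whenever $k_i\le k<k_{i+1}$. So these terms, together with the Tikhonov terms, contribute $O(\eta\rho)$. We obtain

$$\rho^2\le\|z_{k_i}-y\|^2+O\Big(n^\varepsilon\max_{j\in J_i}d_j(y)+\eta\rho+\eta^2\Big),$$

and consequently

$$D_{i+1}\le D_i+O\Big(\|z_{k_i}-y\|+\big(n^\varepsilon\max_{j\in J_i}d_j(y)\big)^{1/2}+\eta\Big).\tag{2.10}$$

In case (i) take $y=z_{k_i}$. The numbers $X_i=n^{-\varepsilon}(D_i+\eta)$ satisfy $X_1=O(n^{-p/4})$ and $X_{i+1}=O(X_i+\sqrt{X_i})$. Hence $D_{r+1}=O(n^{\varepsilon-2^{-N-2}p})\to0$.

In case (ii) let $y$ be the projection of $z_{k_i}$ onto $\bigcap_{j\in J_i}C_j$. By Lemma 2.2 and (2.10), $D_i\to0$ implies $D_{i+1}\to0$. So again $D_{r+1}\to0$.

In both cases $\max_jd_j(z_k)\to0$ uniformly for $k_1\le k\le n'$. All weak cluster points of these iterates lie in $C$, and thus $\langle\bar x,z_k\rangle^+\to0$ uniformly for these $k$. The indices before $k_1$ contribute $O(n^{\gamma-\theta}T)$ to $F$. Therefore $F=o(T)$, as required.

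For the last assertion of (ii), take $C_1=(-\infty,0]$, $C_2=(-\infty,1]$ and $\bar x=1$. With $a=\sup_n\alpha_n$, put $w_n(1)=\alpha_n/a=1-w_n(2)$. These weights are $(q+p)$-recurrent, and the constant sequence $z_n=a/(1+a)\notin C$ satisfies (1.2).

*(iii)* We may assume that $\gamma<q+p$. Choose $\delta\in(0,1)$ with

$$(1-\delta)p/2>p+q-\gamma.\tag{2.11}$$

Take the cones of Theorem 2.1 and $\bar x=e$, so that $x_*=0$. Select infinitely many triples $(L,\Pi,v)$ for which the numbers $n=\lceil L^{2/p}\rceil$ are large, each more than four times the preceding one. Put

$$g=\lfloor n^\gamma/8\rfloor,\qquad h=\lceil n^q\ln^2n\rceil.$$

Since $\gamma>q+p/2$, we have $Lh=o(g)$.

To each triple assign a *stage*, consisting of $\lfloor n/g\rfloor$ consecutive *periods* of $g$ indices and beginning at $n$. In the first part of a period, take the factors $P_j$ of $\Pi$ in order of application, and for each make $h$ steps with $w_k(j)=1$. In the rest of the period put all the weight on a cone containing $v$. Outside the stages use equal weights for the almost simultaneous version, or cyclic weights for the sequential version.

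These weights are $\gamma$-recurrent. Indeed, an interval $[k,k+k^\gamma]$ meets at most one stage, and if it does then $k^\gamma\ge4g$. Either it contains a full period, in which every cone is used for at least $h$ steps, or at least half of it lies outside the stages. In both cases the sums in (1.4) tend to infinity.

Suppose that $z_k\to0$ in norm. The maps $I-\beta_kA_j$ are nonexpansive, and applying $h$ consecutive ones to $z$ gives $P_jz+\prod(1-\beta_k)\,A_j(z)$. Within a stage this product is at most $\exp(-c'\ln^2n)$ for some $c'>0$. Treating the Tikhonov terms as perturbations, we find that the first part of a period takes its initial point $z$ to

$$\Pi z+O\big(Lh\,n^{-p-q}+L\exp(-c'\ln^2n)\big).$$

By (2.6) and (2.11), this part decreases $\langle z_k,v\rangle$ by at most $o(g\,n^{-p-q})$.

In the rest of the period $\langle A_j(z_k),v\rangle\le0$, and so

$$\langle z_{k+1},v\rangle-\langle z_k,v\rangle\ge t_k(c-\|z_k\|)\ge ct_k/2$$

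for large $n$. Over a whole stage, $\langle z_k,v\rangle$ therefore increases by at least a fixed positive multiple of $n^{1-p-q}\ge1$. This contradicts $z_k\to0$.

Finally, suppose that $\{z_k\}$ has a weak limit $z$. By (2.9),

$$\sum_{k\le n}b_k=O\Big(1+\sum_{k\le n}t_k\Big)=o(n^{1-\gamma}),$$

whereas (1.4) makes $\sum_{k\le n}\beta_kw_k(j)$ at least a positive multiple of $n^{1-\gamma}$. Thus $\liminf_kd_j(z_k)=0$ for each $j$, and $z\in C$ by weak lower semicontinuity. Then $\langle\bar x,z_k\rangle\to0$, and (2.9) with Lemma 2.1 gives $z_k\to0$ in norm. This has just been excluded. ∎

**Remark 1.** The sequences proposed in [5] have $q=1/2$ and $0<p<1/2$. For them the exact range is $\gamma\le(1+p)/2$ in general and $\gamma<1/2+p$ under any of (A)–(E). Between these exponents the Tikhonov term does not replace (A)–(E), even for almost simultaneous weights.

**2.** Halpern's iteration $z_{n+1}=t_n\bar x+(1-t_n)P_{j_n}z_n$ with $t_n=1/(n+2)$ is a case of (1.2) with $p=1$ and $q=0$. It converges strongly whenever every set is eventually used in each interval $[n,n+\sqrt n]$. For no $\varepsilon>0$ can $\sqrt n$ be replaced by $n^{1/2+\varepsilon}$ for all finite families. In finite dimension, every power of $n$ below the first is allowed.

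**3.** The number of cones in Theorem 2.2(iii) depends on $\gamma$. This is unavoidable: by part (i), it must tend to infinity as $\gamma$ decreases to $q+p/2$. The critical exponent for a prescribed number of sets is not determined here.
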